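# BURKE'S INDEPENDENCE PROPERTY IN INFINITE-SERVER MODELS WITH GENERAL INPUT AND CATASTROPHES

Claude

*Autonomous unpublished manuscript*

Infinite-server models are studied in which the input is an arbitrary point process with bounded rate and the service times are i.i.d., positive and of finite mean. The question is when the number of busy servers is independent, at every moment, of the past flow of served customers.

Without catastrophes, this property is shown to force Poisson input in a model started empty exactly when service times can be arbitrarily short. On the whole time axis it does so exactly when, in addition, the Laplace-Stieltjes Transform (LST) of the service time has no zero in the closed right half-plane. For stationary input only the zeros on the imaginary axis matter, provided that service times can be arbitrarily short and arbitrarily long and the half-plane contains finitely many zeros. This covers all phase-type laws.

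With Poisson catastrophes the property fails for the model M|G|∞ started empty. For phase-type service it fails for every stationary input with single arrivals. For constant service time it is restored, together with Poisson output, by a unique input: a renewal process that exists exactly up to an explicit critical rate.

**Introduction.** Burke's theorem [2] makes two assertions about the stationary model M|M|c: the output is Poisson, and the present queue size is independent of the past output. The second assertion underlies quasi-reversibility and product-form networks, see Kelly [3]. Mirasol [4] showed that the output of M|G|∞ is Poisson for every service time distribution. The independence also holds in that model, even in the transient regime and for non-homogeneous arrivals.

In [1], Kerobyan studied the joint probability generating function (PGF) of the number of busy servers and the number of served customers in M|G|∞ with catastrophes. A corollary there states that this PGF factorizes, and adds without proof that no other model admits such a decomposition. This raises the problem of finding all infinite-server models in which queue size and output are independent.

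How far the output of an infinite-server model determines its input was investigated by Vere-Jones [5] and Milne [6]. For independence, the closest results concern thinning. Moran [7] characterized the Poisson distribution by the independence of the two parts of a binomial splitting. Fichtner [8] proved the corresponding theorem for point processes, and shorter proofs were given by Assunção and Ferrari [9] and Nehring [10]. For renewal processes with batches, Huang [11] needed only uncorrelated components. In these theorems on processes, both components are observed at the original arrival times. In a queue, one component is reduced to a single integer, and the other is seen only after random delays. To our knowledge, no converse has been available in this setting.

We prove such converses, and find that they depend on the service law and on the time domain. Let $x_0$ be the infimum of the possible service times and $\beta$ the LST of the service time. Without catastrophes the results are as follows.

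| Class of inputs (bounded rate) | Independence forces Poisson input if and only if |
|---|---|
| Inputs starting at time 0 (Theorem 1) | $x_0=0$ |
| Inputs on the whole axis (Theorem 2) | $x_0=0$ and $\beta(s)\ne0$ for $\operatorname{Re}s\ge0$ |
| Stationary inputs, assuming $x_0=0$, unbounded service and finitely many zeros of $\beta$ in $\operatorname{Re}s\ge0$ (Theorem 3) | $\beta(s)\neq0$ for $\operatorname{Re}s=0$ |

Batches are allowed, and no renewal structure, ergodicity or second moment is assumed.

Catastrophes change the answer. Theorem 4 shows that the factorization stated in [1] fails for every positive catastrophe rate. Theorem 5 shows that, for regular service densities of unbounded support, no stationary input with single arrivals gives independence. Theorem 6 shows that for constant service a special renewal input does.

**2º. Model description.** Customers arrive at the points of a point process $\Phi$ on $\mathbb R$, where multiple points represent batches. We always assume that $E\Phi(da)=\lambda(a)\,da$ with bounded $\lambda(\cdot)$. For stationary input the rate is a constant $\lambda>0$. The model *starts empty* if $\Phi$ has no points before 0. Poisson input may be non-homogeneous unless stated otherwise.

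Service times are i.i.d. with distribution function $B$, where $B(0)=0$ and the mean $b_1$ is finite. Put

$$\bar B=1-B,\qquad \beta(s)=\int_0^\infty e^{-sx}dB(x),\qquad x_0=\inf\{x:B(x)>0\}.$$

Catastrophes form a Poisson process of rate $\nu\ge0$. Each removes all customers present, and these customers do not count as served. Arrivals, service times and catastrophes are mutually independent.

Let $N(t)$ be the number of busy servers and $D_t$ the point process of service completions in $(-\infty,t]$. We study the property

$$N(t)\text{ and }D_t\text{ are independent for every }t. \tag{I}$$

In a model started empty, (I) implies the factorization of the joint PGF of $N(t)$ and the number $M(t)$ of customers served by time $t$.

**Remark 1.** That factorization alone cannot characterize Poisson input. Let $\nu=0$ and let $B$ be of phase type. The constants and the functions $a\mapsto B(t-a)$, $t\ge1$, span a finite-dimensional space on $(0,1]$. Take $h_1\ne0$ orthogonal to this space, and $h_2\neq0$ on $(1,2]$ with integral zero, with $|h_i|\le1$.

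Multiply the law of a homogeneous Poisson input on $[0,\infty)$ by $1+h_1(a)h_2(a')$ on the event that $a$ is the only point in $(0,1]$ and $a'$ the only point in $(1,2]$. The change in the joint PGF of $N(t),M(t)$ contains as factors an integral against $h_1$ and an integral against $h_2$. The first vanishes for $t\ge1$ and the second for $t\le1$, so the PGF is unchanged. This is why (I) involves the whole past output. For related non-Poisson processes with Poisson counts see [12].

Our tool is the generating functional [13]

$$G(\varphi)=E\prod_{a\in\Phi}(1+\varphi(a)).$$

It is defined, and continuous in $L^1$, on integrable functions with $|1+\varphi|\le1$. Write

$$f_t(a)=\bar B(t-a)1\{a\le t\},\qquad Tg(a)=\int g(a+x)\,dB(x),\qquad h*B(d)=\int h(d-x)\,dB(x),$$

so that $\int h\,Tg=\int(h*B)\,g$.

Let $\nu=0$ and $-1\le y\le0$. Let $g$ be integrable, with values in $[-1,0]$, and vanish after $t$. Averaging over the service times gives

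$$E\Big[(1+y)^{N(t)}\prod_{d\in D_t}(1+g(d))\Big]=G(yf_t+Tg).$$

Hence for $\nu=0$ property (I) is equivalent to

$$G(yf_t+Tg)=G(yf_t)\,G(Tg)\quad\text{for all such }t,y,g. \tag{1}$$

Poisson input has $G(\varphi)=\exp\int\lambda\varphi$ and satisfies (1).

We use three classical theorems.

- *Titchmarsh* [14]. If $h,v\in L^1(0,t)$, their convolution vanishes on $(0,t)$, and $v$ does not vanish a.e. on any interval $(0,\delta)$, then $h=0$.
- *Nyman* [15]. If $w\in L^1(0,\infty)$ does not vanish a.e. on any interval $(0,\delta)$, and its Laplace transform has no zero in $\operatorname{Re}s\ge0$, then the right translates of $w$ span a dense subspace of $L^1(0,\infty)$.
- *Wiener.* If $w\in L^1(\mathbb R)$ has a zero-free Fourier transform, then its translates span a dense subspace of $L^1(\mathbb R)$.

When $x_0=0$ the law $B$ is non-lattice. Then $(1-\beta(i\omega))/(i\omega)$, which equals $b_1$ at $\omega=0$, never vanishes. So in this case Wiener's theorem gives

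$$h\in L^\infty(\mathbb R),\quad \int hf_t=0\ \text{ for all }t\quad\Longrightarrow\quad h=0. \tag{2}$$

The first lemma extends nonlinear identities such as (1) by linear duality, using first moments only.

**Lemma 1.** Let $J$ be an open interval. Let $\mathcal C$ be a convex set of integrable functions that take values in $[-\frac12,0]$ and vanish outside $J$. Suppose that $0\in\mathcal C$ and that $\mathcal C_K=\{\varphi\in\mathcal C:\sup_K\varphi<0\}$ is non-empty for every compact $K\subset J$. Let

$$\Delta(\varphi)=\sum_i c_i\,G_i(u_i+\varphi)$$

be a finite real combination, where the $G_i$ are generating functionals of processes with bounded rates and the $u_i$ are integrable with values in $[-\frac12,0]$. Suppose that $\Delta=0$ on $\mathcal C$.

Let $\chi$ be real, bounded and supported in a compact $K\subset J$, with $\int\chi h=0$ for every $h\in L^\infty(J)$ that annihilates $\mathcal C$. Then

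(a) for each $\varphi\in\mathcal C_K$, $\Delta(\varphi+\theta\chi)=0$ for all $\theta$ near 0;

(b) if $-\frac12\le\chi\le0$, then $\Delta(\chi)=0$.

***Proof.*** Take $\varphi\in\mathcal C_K$, say $\varphi\le-c<0$ on $K$. For small complex $\theta$, the product $\prod(1+u_i+\varphi+\theta\chi)$ is a polynomial in $\theta$ of modulus at most 1. So $\Delta(\varphi+\theta\chi)$ is analytic near 0, and its $k$-th derivative at 0 is

$$\Delta_k(\varphi)=\sum_ic_iE_i\sum^{\ne}_{a_1,\dots,a_k}\chi(a_1)\cdots\chi(a_k)\,{\prod}'(1+u_i+\varphi).$$

The inner sum runs over distinct customers and $\prod'$ over the remaining ones.

We show by induction that $\Delta_k=0$ on $\mathcal C_K$. The case $k=0$ is the hypothesis. Assume the claim for $k$, and for $\eta\in L^1(J)$ put

$$L(\eta)=\sum_ic_iE_i\sum^{\ne}_{a_0,\dots,a_k}\eta(a_0)\chi(a_1)\cdots\chi(a_k)\,{\prod}'(1+u_i+\varphi).$$

If $K$ contains $n$ points, then for fixed $a_0$ the coefficient of $\eta(a_0)$ has modulus at most $\|\chi\|_\infty^kn^k(1-c)^{n-k-1}$. This is bounded in $n$. Therefore $|L(\eta)|\le C\|\eta\|_1$, and $L(\eta)=\int\eta h$ for some $h\in L^\infty(J)$.

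For $\psi\in\mathcal C$ and $0\le\theta\le\frac12$, the function $\varphi+\theta(\psi-\varphi)$ lies in $\mathcal C$ and is at most $-c/2$ on $K$. The same bound allows us to differentiate $\Delta_k$ along this segment, which gives $L(\psi-\varphi)=0$. Taking $\psi=0$ gives $L(\varphi)=0$. Thus $h$ annihilates $\mathcal C$, and $\Delta_{k+1}(\varphi)=L(\chi)=0$. This proves (a).

In case (b), the factors on $K$ lie in $[-\frac12,1-c]$ for $0\le\theta\le1$. So the analyticity extends to a neighborhood of $[0,1]$, and $\Delta(\varphi+\chi)=0$. Replace $\varphi$ by $\varepsilon\varphi$ and let $\varepsilon\to0$. ∎

Let $\mathcal N$ be the space of real $h\in L^\infty(-\infty,0)$ with $h*B=0$ a.e. on $(-\infty,0)$.

**Lemma 2.** Let $x_0=0$.

(a) If $h\in\mathcal N$ vanishes outside a bounded interval, then $h=0$.

(b) Suppose that $\beta$ has finitely many zeros in $\operatorname{Re}s\ge0$, none on the imaginary axis. Let $q$ be the monic polynomial with these zeros, counted with multiplicity. Then every $h\in\mathcal N$ agrees a.e. with a solution of $q(d/da)h=0$. In particular, $\mathcal N=\{0\}$ if there are no zeros.

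***Proof.*** The function $v(x)=\int_{[0,x]}e^{-(x-z)}dB(z)$ is positive on $(0,\infty)$ and has transform $\beta(s)/(1+s)$. Every $h\in\mathcal N$ satisfies $h*v=0$ on $(-\infty,0)$. Part (a) follows from Titchmarsh's theorem.

For (b), let $s_1$ be a zero. The function $v_1(x)=-\int_x^\infty e^{-s_1(z-x)}v(z)\,dz$ is integrable, vanishes for $x\le0$, and satisfies $v_1'-s_1v_1=v$. Repeating this step gives $w\in L^1(0,\infty)$ with $q(d/dx)w=v$ on $\mathbb R$. This $w$ satisfies the conditions of Nyman's theorem.

For smooth $\kappa$ with compact support in $(0,\infty)$, the function $H=q(d/da)(h*\kappa)$ is bounded, and $H*w=h*v*\kappa=0$ on $(-\infty,0]$. By Nyman's theorem $H=0$. Let $\kappa$ tend to the unit mass at 0. ∎

**3º. Model Analysis: Non-Stationary Input.** In this section and the next, $\nu=0$.

**Theorem 1.** Property (I) implies Poisson input for all models started empty if and only if $x_0=0$.

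**Theorem 2.** Property (I) implies Poisson input for all inputs on $\mathbb R$ if and only if $x_0=0$ and $\beta(s)\ne0$ for $\operatorname{Re}s\ge0$.

***Proof of sufficiency in both theorems.*** Fix $t$ and $y\in[-\frac12,0]$. Put $J=(0,t)$ in Theorem 1, where only $t>0$ needs attention, and $J=(-\infty,t)$ in Theorem 2. Let $\mathcal C$ consist of the functions $1_JTg$, where $g$ is integrable, vanishes after $t$ and has values in $[-\frac12,0]$. By (1),

$$\Delta(\varphi)=G(yf_t+\varphi)-G(yf_t)G(\varphi) \tag{3}$$

vanishes on $\mathcal C$.

For $g=-\frac121_{[t-L,t]}$ we have $Tg(a)=-\frac12B(t-a)$ on $[t-L,t]$. Since $x_0=0$, the sets $\mathcal C_K$ are non-empty. A function $h$ annihilating $\mathcal C$ satisfies $h*B=0$ on $(-\infty,t)$, so $h=0$ by Lemma 2. Lemma 1(b) and $L^1$-continuity now give

$$G(yf_t+\chi)=G(yf_t)G(\chi) \tag{4}$$

for every integrable $\chi$ with values in $[-\frac12,0]$ that vanishes after $t$.

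Let $\mathcal C'$ be the set of finite sums $\varphi=\sum y_jf_{t_j}$ with $y_j\le0$ and $\sum y_j\ge-\frac12$. Removing the terms one at a time by (4), the latest first, gives $G(\varphi)=\prod G(y_jf_{t_j})$. In particular,

$$G(yf_t)=G(yf_t/n)^n\to\exp\Big(y\int\lambda f_t\Big).$$

So on $\mathcal C'$ the functional $G$ coincides with the Poisson functional $G_0$ of the same rate. By (2), Lemma 1(b) applies to $G-G_0$ and $\mathcal C'$ with $J=\mathbb R$. Hence $G=G_0$ on all compactly supported functions with values in $[-\frac12,0]$, and the input is Poisson.

***Proof of necessity.*** Suppose that $k\ne0$ is a Lipschitz function such that, for some $c$ and some $\sigma>0$,

$$k=0\text{ on }[c,\infty),\qquad k*B=0\text{ on }(-\infty,c],\qquad |k'(a)|\le Ce^{\sigma a},\qquad k(-\infty)=0. \tag{5}$$

The renewal measure $U=\sum_{n\ge0}B^{*n}$ has uniformly bounded mass on unit intervals. So $h=k'*U$ is bounded and decays exponentially at $-\infty$. Moreover,

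$$\int hf_t=\int_{-\infty}^t(h-h*B)=k(t),\qquad h*B=(k*B)'*U=0\ \text{ a.e. on }(-\infty,c].$$

Let $\xi=\pm1$ be a fair sign. Given $\xi$, let the input be Poisson with rate $\|h\|_\infty+\xi h(a)$. This mixture is not Poisson. Given $\xi$, the objects $N(t)$ and $D_t$ are independent. For $t\le c$ the conditional law of $D_t$ does not depend on $\xi$, and for $t\ge c$ that of $N(t)$ does not. Hence (I) holds.

If $x_0>0$, any smooth $k\neq0$ supported in $[0,x_0]$ satisfies (5) with $c=x_0$. Here $h=0$ on $(-\infty,0)$, so the arrivals before 0 may be deleted. This gives a counterexample for both theorems.

If $\beta(\sigma+i\omega)=0$ with $\sigma>0$, then $\omega\ne0$, and $k(a)=e^{\sigma a}\sin(\omega a)1\{a\le0\}$ satisfies (5) with $c=0$.

If $\beta(i\omega)=0$, let the input be conditionally Poisson with rate

$$1+\cos(\omega a+\Theta),\qquad \Theta\text{ uniform on }[0,2\pi]. \tag{6}$$

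The conditional law of the output does not depend on $\Theta$, so again (I) holds. ∎

**4º. Model Analysis: Stationary Input.** The input (6) is stationary, while the counterexamples built from (5) are not. Under the conditions below, zeros in the open half-plane produce no stationary counterexample at all.

**Theorem 3.** Suppose that $0<B(x)<1$ for all $x>0$ and that $\beta$ has finitely many zeros in $\operatorname{Re}s\ge0$. Then (I) implies Poisson input for all stationary inputs if and only if $\beta$ has no zero on the imaginary axis.

Every phase-type law on $(0,\infty)$ satisfies both assumptions, since it has a positive density and a rational LST.

***Proof.*** Necessity is shown by (6). Assume (I) and that there are no imaginary zeros. By Theorem 2 we may suppose that the polynomial $q$ of Lemma 2 is not constant. It has real coefficients.

Let $\mathcal E$ be the space of real solutions of $q(d/da)h=0$ on $\mathbb R$, with basis $e_1,\dots,e_r$. This space is invariant under shifts, and its elements are analytic and decay exponentially at $-\infty$. Put $\ell_i(\varphi)=\int e_i\varphi$ and $\ell=(\ell_1,\dots,\ell_r)$. In any open interval we can choose real, bounded, compactly supported functions $\chi_j$ with $\ell_i(\chi_j)=\delta_{ij}$.

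*Step 1. The function $P(y)=E(1+y)^{N(0)}$ is entire of exponential type.*

Let $p_n=P\{N(0)=n\}$. Consider the customers for whom exactly $n$ *other* customers are present at time 0. Their arrival times have a mean density $H_n$ with $0\le H_n\le\lambda$. A customer's own service time is independent of this condition. Hence, for $g\ge0$ vanishing after 0,

$$E\Big[1\{N(0)=n\}\sum_{d\in D_0}g(d)\Big]=\int H_n\,Tg,\qquad (n+1)p_{n+1}=\int H_nf_0.$$

By (I), the first expectation equals $\lambda p_n\int g$. So $H_n*B=\lambda p_n$ on $(-\infty,0)$.

By Lemma 2, the bounded functions $H$ on $(-\infty,0)$ for which $H*B$ is constant form a finite-dimensional space. The value of the constant is a linear functional on this space. It is strictly positive on non-zero $H\ge0$, because $x_0=0$. By compactness, $\int Hf_0\le C\cdot(H*B)$ for all $H\geq0$ in the space. Thus $(n+1)p_{n+1}\le C\lambda p_n$, which proves the claim.

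*Step 2. Extension of identity (1).*

Let $W$ be the space of measurable complex functions with $\|\varphi\|_W=\sum_j\sup_{(j,j+1]}|\varphi|<\infty$. It contains every $f_t$, since $b_1<\infty$.

We have $f_0\ge\bar B(1)>0$ on $(-1,0]$. So Step 1 shows that $\Phi(0,1]$ has all exponential moments. By stationarity and Jensen's inequality,

$$E\exp\sum_{a\in\Phi}|\varphi(a)|\le E\exp\big(\|\varphi\|_W\,\Phi(0,1]\big)<\infty.$$

Hence on $W$ we have

$$G(\varphi)=\sum_{k\ge0}\frac{m_k(\varphi)}{k!},\qquad m_k(\varphi)=E\sum^{\ne}_{a_1,\dots,a_k}\varphi(a_1)\cdots\varphi(a_k).$$

The $m_k$ are continuous on $W$, and $G$ is entire on each finite-dimensional subspace. We claim that

$$G(\varphi+yf_t)=G(\varphi)P(y)\qquad\text{if }y\in\mathbb C,\ \varphi\in W,\ \varphi=0\text{ after }t,\ \ell(\varphi)=0. \tag{7}$$

Take $\Delta$ and $\mathcal C$ as in (3), with $J=(-\infty,t)$. By Lemma 2, the annihilator of $\mathcal C$ consists of restrictions of elements of $\mathcal E$. So Lemma 1(a) applies to every real, bounded $\chi$ with compact support in $J$ and $\ell(\chi)=0$.

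Choose the base point $\varepsilon Tg\in W$, where $g=-\frac121_{[t-L,t]}$ and $L$ is large. The entire function $\theta\mapsto\Delta(\varepsilon Tg+\theta\chi)$ then vanishes identically. Letting $\varepsilon\to0$ gives $\Delta(\chi)=0$. Analyticity extends this to complex $\chi$ and complex $y$.

For general $\varphi$, put $\varphi_n=\varphi1_{[-n,t-1/n]}$ and apply the result to $\varphi_n-\sum_i\ell_i(\varphi_n)\chi_i$, with the $\chi_i$ supported in $J$. Dominated convergence gives (7).

*Step 3. The distribution of $N(t)$ is Poisson.*

Suppose that $P(y_0)=0$ for some complex $y_0$. Take the $\chi_i$ supported in $(-1,0)$ and put

$$\psi_t=y_0\sum_i\ell_i(f_t)\chi_i,\qquad t\in\mathbb R.$$

For $t\ge0$, identity (7) applies to $\varphi=\psi_t-y_0f_t$ and gives $G(\psi_t)=0$.

Each function $t\mapsto\ell_i(f_t)=\int_0^\infty e_i(t-x)\bar B(x)\,dx$ belongs to $\mathcal E$. So $G(\psi_t)$ is analytic in $t$, and therefore vanishes for all real $t$. But $\psi_t\to0$ as $t\to-\infty$, and $G(0)=1$. This contradiction shows that $P$ has no zeros. By Step 1 and Hadamard's factorization theorem, $P(y)=e^{\rho y}$ with $\rho=\lambda b_1$.

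*Step 4. For every real $\varphi\in W$ and every finite real sequence $(c_i)$,*

$$\sum_{i,j}c_ic_j\,m_{i+j}(\varphi)\ge0. \tag{8}$$

The idea is that, when very many customers are present, the served ones are a sparse thinning of the input. Limits of sparse thinnings are Cox processes (Mecke [16], Kallenberg [17]), and these satisfy (8).

First let $\chi$ be real, bounded and compactly supported, with $\ell(\chi)=0$. Choose $t$ to the right of its support and write $f=f_t$. Since $\bar B>0$, we have $|\chi|\le Cf$.

For $y>0$, let $E_y$ denote expectation after weighting the law of $\Phi$ by $e^{-\rho y}\prod(1+yf(a))$. By (7) and Step 3,

$$E_y\prod\Big(1+\frac{\theta\chi}{1+yf}\Big)=G(\theta\chi),\qquad E_y\prod\Big(1+\frac{\theta f}{1+yf}\Big)=e^{\rho\theta}. \tag{9}$$

Let $S$ and $R$ be the sums of $\chi/(1+yf)$ and $f/(1+yf)$ over the points of $\Phi$. Each term of $R$ is at most $\min(1,1/y)$. Since $e^x\le1+2x$ on $[0,1]$, the second identity in (9) gives $E_ye^R\le e^{2\rho}$.

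In the expansion of $S^k$, the terms with distinct customers have total $E_y$-mean $m_k(\chi)$, by the first identity in (9). The remaining terms have total modulus at most $\binom k2C^kR^{k-1}/y$. Hence $E_yS^k\to m_k(\chi)$ as $y\to\infty$. Inequality (8) for $\chi$ now follows from $E_y(\sum c_iS^i)^2\ge0$.

Such functions $\chi$ are dense in the real part of $W$. Indeed, for compactly supported $\varphi$ put

$$\eta_L=\sum_i\ell_i\big(\varphi(\cdot+L)\big)\,\chi_i(\cdot-L).$$

Shift invariance of $\mathcal E$ gives $\ell(\varphi-\eta_L)=0$. Decay at $-\infty$ gives $\|\eta_L\|_W\to0$ as $L\to\infty$. So (8) holds in general.

*Step 5. Conclusion.*

By (8), the bilinear form

$$c(\varphi,\psi)=E\sum^{\ne}_{a,a'}\varphi(a)\psi(a')-\lambda^2\int\varphi\int\psi$$

is positive semidefinite on the real part of $W$. By Step 3, $c(f_t,f_t)=0$. The Cauchy-Schwarz inequality gives $c(f_t,\psi)=0$ for all $t$ and $\psi$.

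Let $\varphi$ be real, continuous and compactly supported. The function $h(u)=c(\varphi(\cdot-u),\varphi)$ is bounded and continuous. By Fubini's theorem,

$$\int h(u)f_t(u)\,du=\int\varphi(u)\,c(f_{t+u},\varphi)\,du=0.$$

By (2), $h(0)=0$, that is, $m_2(\varphi)=m_1(\varphi)^2$.

Inequality (8) defines a semi-inner product on polynomials, in which $x-m_1(\varphi)$ now has norm zero. This polynomial is therefore orthogonal to every $x^k$, so $m_{k+1}(\varphi)=m_1(\varphi)m_k(\varphi)$. Hence $G(\varphi)=\exp(\lambda\int\varphi)$, and the input is Poisson. ∎

**Example.** Let service consist of one exponential phase with probability $p\in(0,1)$ and of four such phases otherwise:

$$\beta(s)=\frac p{1+s}+\frac{1-p}{(1+s)^4}.$$

The two rightmost zeros have real part $\frac12((1-p)/p)^{1/3}-1$. In a model started empty, (I) forces Poisson input for every $p$. On the whole axis it does so exactly for $p>1/9$. Among stationary inputs it does so exactly for $p\ne1/9$.

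**Remark 2.** In Theorem 3 neither the condition $x_0=0$ nor the finiteness of the set of zeros can be dropped. Let $B=B_1*(p\delta_0+(1-p)\delta_b)$, where $B_1$ has a density, $b>0$ and $0\le p<\frac12$. We construct a stationary non-Poisson input satisfying (I).

Take an auxiliary Poisson process. Smooth the indicator that $(t-b/2,t]$ contains none of its points by a smooth probability density supported in $(0,b/2)$. The result $Z(t)$ is stationary and bounded, has a bounded derivative, and depends only on the points in $(t-b,t]$. Put

$$k(t)=\sum_{n\ge0}\Big(-\frac p{1-p}\Big)^nZ(t+nb),\qquad\text{so that}\qquad k*B(t)=(1-p)\,Z*B_1(t-b).$$

The function $(1-\beta(s))(1+s)/s$ is the transform of $\delta_0$ plus an integrable function, and it has no zero in $\operatorname{Re}s\ge0$. By the Paley-Wiener theorem [18, Ch. 2], its reciprocal is the transform of a finite signed measure $\varrho$ on $[0,\infty)$.

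Then $h=(k+k')*\varrho$ is stationary and bounded by a constant $\lambda$, and $\int hf_t=k(t)$. Let the input be conditionally Poisson with rate $\lambda+h$. The conditional law of $N(t)$ depends only on the auxiliary points after $t-b$. That of $D_t$ is determined by $h*B$ on $(-\infty,t]$, which depends only on the points up to $t-b$. Hence (I) holds.

For exponential $B_1$ and $p=0$, there are no zeros but $x_0>0$. For exponential $B_1$ and $p>0$, we have $x_0=0$ and infinitely many zeros, none on the imaginary axis.

**5º. Model Analysis: Catastrophes.** From now on $\nu>0$. We begin with Poisson input. Formula (19) of [1] treats the number of served customers as unaffected by catastrophes. Once destroyed customers are excluded from that number, the factorization is lost.

**Theorem 4.** In the model M|G|∞ with constant rate $\lambda>0$, started empty, $N(t)$ and $M(t)$ are dependent for every $t>x_0$.

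***Proof.*** The catastrophes cut $[0,t]$ into consecutive intervals of lengths $l_1,\dots,l_n$. Given these lengths, $N(t)$ and $M(t)$ are independent Poisson variables with means

$$X=\lambda\int_0^{l_n}\bar B(x)\,dx,\qquad Y=\lambda\sum_j\int_0^{l_j}B(x)\,dx.$$

Their joint PGF factorizes only if $X$ and $Y$ are independent.

Since $B(0+)=0<B(t-)$, we have $l^{-1}\int_0^lB<t^{-1}\int_0^tB$ for $0<l<t$. So $Y=\lambda\int_0^tB$ exactly when no catastrophe occurs. This event has positive probability, and $X$ is constant on it. Independence would make $X$ constant almost surely, which it is not. ∎

A repulsive input might offset the dependence created by catastrophes. For regular service densities this is impossible.

**Theorem 5.** Let $B$ have a density $w$ that is positive on $(x_0,\infty)$ and absolutely continuous on $[x_0,\infty)$, with integrable derivative. Let the input be stationary. If customers arrive singly, or if $w(x_0)=0$, then (I) fails.

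***Proof.*** Assume (I). We first show that $Q=\Phi(0,1]$ has all moments.

Let $t=x_0+2$, and let $M'$ be the number of completions in $(0,t]$. If no catastrophe occurs in $(0,t]$, each customer arriving in $(0,1]$ is served by time $t$ with probability at least $B(x_0+1)>0$. It is present at $t$ with probability at least $\bar B(t)>0$. Hence

$$E[Q(Q-1)\cdots(Q-j)]\le C_jE[M'N(t)^j]=C_j\,EM'\,EN(t)^j.$$

Now $N(t)$ is at most the number of arrivals since the last catastrophe. So $EQ^j<\infty$ implies $EN(t)^j<\infty$, and all moments are finite by induction.

The factorial moment measures $\alpha_k$ of $\Phi$ therefore have uniformly bounded mass on unit cubes. In the coordinates $x=a_2$, $u_1=a_1-a_2$, $u_3=a_3-a_2$, stationarity gives $\alpha_3=dx\,\alpha'(du_1du_3)$. Here $\alpha'$ has uniformly bounded mass on unit squares. In particular, each hyperplane $\{a_i=\text{const}\}$ is null.

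Let $I_i=[a_i,d_i]$ for $i=1,2$ and $I_3=[a_3,t]$, and let $|\cdot|$ denote length. Pairs of completions at $d_1,d_2<t$ have the following mean densities, without and with the weight $N(t)$:

$$A(d_1,d_2)=\int w(d_1-a_1)w(d_2-a_2)\,e^{-\nu|I_1\cup I_2|}\,d\alpha_2,$$

$$A_t(d_1,d_2)=\int w(d_1-a_1)w(d_2-a_2)f_t(a_3)\,e^{-\nu|I_1\cup I_2\cup I_3|}\,d\alpha_3.$$

Both are continuous, by dominated convergence. So (I) gives

$$A_t(0,\tau)=EN(0)\cdot A(0,\tau),\qquad t>0,\ \tau<t. \tag{10}$$

We compare the jumps of the $\tau$-derivatives at $\tau=0$. Put $d\mu=w(-a_1)f_t(a_3)\,d\alpha_3$. Let $\omega_\tau$ be the exponential factor in $A_t(0,\tau)$, with $I_2$ empty if $a_2>\tau$. Then

$$A_t(0,\tau)=\int w(\tau-a_2)\,\omega_0\,d\mu+\int w(\tau-a_2)(\omega_\tau-\omega_0)\,d\mu. \tag{11}$$

The $a_2$-marginal of $\omega_0\,d\mu$ has density

$$H(x)=\int w(-x-u_1)f_t(x+u_3)\,\omega_0\,d\alpha',$$

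which is bounded and integrable on $(-\infty,1]$. With $w'=0$ below $x_0$, the first term of (11) equals

$$w(x_0)\int_{-\infty}^{\tau-x_0}H+\int_{-\infty}^\tau w'*H.$$

The function $w'*H$ is continuous near 0. The function $H$ is continuous at $-x_0$ unless $\alpha'$ charges $\{u_1=0\}$ or $\{u_3=t+x_0\}$. The first set is null for single arrivals, and the second is null for all but countably many $t$. So under either hypothesis of the theorem, the first term of (11) is differentiable at 0 for all but countably many $t$.

In the second term only the region $a_1,a_2<0$ contributes as $\tau\to0$. Fix a point of this region with $a_3\neq0$. For small $\tau<0$ we have $\omega_\tau=\omega_0$. For small $\tau>0$ we have $\omega_\tau=\omega_0$ if $a_3<0$, and $\omega_\tau=e^{-\nu\tau}\omega_0$ if $a_3>0$.

Since $|\omega_\tau-\omega_0|\le(e^{\nu|\tau|}-1)\omega_0$, dominated convergence applies. The derivative of $A_t(0,\cdot)$ thus jumps at 0 by $-\nu A_t^+$, where

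$$A_t^+=\int_{0<a_3\le t}w(-a_2)\,\omega_0\,d\mu.$$

The same computation without the third customer shows that the derivative of $A(0,\cdot)$ jumps by $-\nu A(0,0)$. By (10), $A_t^+=EN(0)\cdot A(0,0)$ for all but countably many $t>0$.

The left side tends to 0 as $t\downarrow0$. The right side is a positive constant, because $w>0$ on $(x_0,\infty)$ and $\alpha_2$ charges $(-\infty,-x_0)^2$. This is a contradiction. ∎

**Corollary.** Let the service time be of phase type, with no zero of $\beta$ on the imaginary axis. Among all models with a stationary input of single arrivals and any catastrophe rate $\nu\ge0$, property (I) holds only for M|G|∞ without catastrophes.

For constant service time the compensation is possible, and it makes the output exactly Poisson.

**Theorem 6.** Let every service last $b>0$, and let $\lambda>0$. An input whose served customers form a Poisson process on $\mathbb R$ of rate $\lambda e^{-\nu b}$ exists if and only if

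$$\lambda\le\lambda^*=\max_{r>0}\frac{r(r+\nu)}{re^{-\nu b}+\nu e^{rb}}. \tag{12}$$

This input is unique in law. It is the stationary renewal process of rate $\lambda$ with renewal density

$$u(x)=\lambda e^{-\nu(b-x)^+},\qquad x>0. \tag{13}$$

The resulting model GI|D|∞ with catastrophes satisfies (I). So does the model started empty, obtained by restricting this input to $[0,\infty)$.

***Proof.*** Put $\lambda_0=\lambda e^{-\nu b}$, so that $u(x)=\lambda_0e^{\nu\min(x,b)}$. Customers arriving at $a_1\le\dots\le a_k$ are all served with probability

$$\exp\Big(-\nu b-\nu\sum_{i<k}\min(a_{i+1}-a_i,b)\Big).$$

So the output is Poisson of rate $\lambda_0$ exactly when the input has the factorial moment densities

$$\lambda\prod_{i<k}u(a_{i+1}-a_i),\qquad k\ge1. \tag{14}$$

These are at most $\lambda^k$, so they determine the law. This proves uniqueness, and shows that such an input is stationary.

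Let $\bar F$ be the locally bounded solution of $\bar F=1-u*\bar F$ on $[0,\infty)$, extended by zero to the left. Then

$$\bar F'(x)=-\lambda_0\bar F(x)-\int_0^bu'(z)\bar F(x-z)\,dz,\qquad\bar F(0)=1. \tag{15}$$

For large $s$ its Laplace transform is $1/(s+\Gamma(-s))$, where

$$\Gamma(r)=\lambda_0+\int_0^bu'(z)e^{rz}dz=\lambda\,\frac{re^{-\nu b}+\nu e^{rb}}{r+\nu}.$$

The equation $r=\Gamma(r)$ has a real root, necessarily positive, exactly when (12) holds.

Suppose that an input with densities (14) exists. By inclusion-exclusion, $\bar F(x)$ is the Palm probability of no arrival in $(0,x]$, so $\bar F\ge0$. By Landau's theorem, the Laplace transform of a non-negative function is singular at its abscissa of convergence, if that is finite. If $r=\Gamma(r)$ had no real root, the transform of $\bar F$ would therefore converge and equal $1/(s+\Gamma(-s))$ for all real $s$. It would then tend to 0 as $s\to-\infty$, which is impossible. Hence (12) is necessary.

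Conversely, let $r=\Gamma(r)$ and put $V(x)=e^{rx}\bar F(x)$. From (15),

$$V'(x)=\int_0^bu'(z)e^{rz}\big(V(x)-V(x-z)\big)dz=\kappa(x)+\int_0^x\kappa(z)V'(x-z)\,dz,$$

where $\kappa(x)=\int_{\min(x,b)}^bu'(z)e^{rz}dz\ge0$. This renewal equation gives $V'\ge0$, so $\bar F>0$. By (15), $\bar F$ decreases to 0.

Thus $1-\bar F$ is a distribution function. Its mean is $1/\Gamma(0)=1/\lambda$, and $\bar F=1-u*\bar F$ says that its renewal density is $u$. The corresponding stationary renewal process has the densities (14).

It remains to prove (I). Consider $j\ge0$ customers served by time $t$ and $k\ge1$ customers present at $t$, with arrival times

$$a_1<\dots<a_j\le t-b<a_{j+1}<\dots<a_{j+k}\le t.$$

The set that must be free of catastrophes has length

$$\sum_{i\le j}\min(a_{i+1}-a_i,b)+t-a_{j+1}.$$

By (14), the joint factorial moment density equals

$$\lambda_0^{\,j}\cdot\lambda e^{-\nu(t-a_{j+1})}\prod_{j<i<j+k}u(a_{i+1}-a_i).$$

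For $k=0$ it equals $\lambda_0^{\,j}$. So every joint density is the product of the two marginal densities, and is at most $\lambda^{j+k}$. The served customers and the present customers therefore form independent point processes. Restricting both to arrival times in $[0,\infty)$ preserves the independence. ∎

**Remark 3.** As $\nu\to\infty$, we have $\lambda^*\to1/(eb)$ and $u(x)\to\lambda1\{x\ge b\}$. These are the critical intensity and the renewal density of Shearer's point process on the line, see Hofer-Temmel [19]. Deciding positivity in (15) by a real characteristic root is a standard device for delay equations [20].

Two questions are left open. Without catastrophes, a criterion for stationary input is still missing when $\beta$ has infinitely many zeros in the right half-plane, and for bounded service times not covered by Theorem 2. With catastrophes, batch input with $w(x_0)>0$ remains to be classified, as do the service laws outside Theorems 5 and 6.
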